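# How well basis stability can be certified in polynomial time: a cube-root threshold for triangular bases with bounded reduced costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a basis is optimal in all scenarios of an interval linear program with $m$ equations is co-NP-hard, so fast methods rely on sufficient conditions. We say that such a condition has loss $\gamma$ if it recognizes the problems that remain stable after all radii are multiplied by $\gamma$. We prove that, unless P = NP, no polynomial-time condition has loss $m^{1/3-\varepsilon}$. This holds even for triangular bases, unique non-degenerate optima, and reduced costs that stay below twice their midpoint values. The exponent is sharp for this class. For triangular bases whose reduced costs are positive and at most $K$ times their midpoint values ($K\ge2$), a semidefinite test has loss $O(m^{1/3}\log^{7/6}(mK))$.

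**Keywords:** *Interval linear programming, basis stability, hardness of approximation, semidefinite programming.*

## 1 Introduction

An interval linear program is a family of linear programs whose coefficients vary independently in given intervals. It is basis stable if one basis is optimal for the whole family. In that case the range of optimal values is obtained by ordinary linear programming, and so is the optimal set when the optima are unique [2, 10, 11].

Exact tests were given by Rohn [17] for the non-degenerate case and by Hladík [10] in general. Both take exponential time. Hladík's algorithm therefore tries cheap sufficient conditions first, and these perform well on his example. He proved hardness of the problem by hiding a regularity test in a degenerate basis, and left the non-degenerate case open.

We ask how good any cheap condition can be. Triangular bases, which occur for instance in network problems, are a favourable case. Their regularity is read off the diagonal and their feasibility is decidable in polynomial time, so only the signs of the reduced costs are in question. We show that even here a polynomial-time test must, unless P = NP, miss problems that remain stable with radii $m^{1/3-\varepsilon}$ times larger. In particular, non-degenerate and unique non-degenerate basis stability are co-NP-hard.

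We also give a test that attains the exponent $1/3$ for triangular bases, provided that no reduced cost exceeds $2^{m^{o(1)}}$ times its midpoint value. The radii may otherwise be arbitrary, and all of $A$, $b$, $c$ may be uncertain. The best earlier guarantee known to us for arbitrary radii is $O(m)$, which follows from a theorem of Rump [19].

Throughout, $I$ is the identity matrix, $e_i$ is a unit coordinate vector, $\rho$ is the spectral radius, $\|\cdot\|$ is the Euclidean norm, and $\mathrm E$ is expectation. We write $\log$ for the binary logarithm.

## 2 Interval linear programming

An interval matrix is a set $\boldsymbol A=\{A;\ |A-A^c|\le A^\Delta\}$ with midpoint $A^c$ and radius $A^\Delta\ge0$. A vector solves $\boldsymbol Ax=\boldsymbol b$ if it solves $Ax=b$ for some $A\in\boldsymbol A$ and $b\in\boldsymbol b$. The solutions have the following description [14].

**Theorem 1** (Oettli and Prager, 1964). *A vector $x$ solves $\boldsymbol Ax=\boldsymbol b$ if and only if $|A^cx-b^c|\le A^\Delta|x|+b^\Delta$.*

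We will replace the unknowns in these inequalities by vectors. To return to numbers we use the dual form of Grothendieck's inequality [7], whose constant is less than $2$ by [12].

**Theorem 2** (Grothendieck, 1953; Krivine, 1979). *For finitely many vectors $\psi_h$, $\chi_i$ of norm at most $1$, there are jointly distributed random signs $\alpha'_h,\beta'_i\in\{\pm1\}$ such that $\langle\psi_h,\chi_i\rangle=2\,\mathrm E\,\alpha'_h\beta'_i$ for all $h,i$.*

An interval linear program $\mathcal P$ is the family of *scenarios*

$$\min c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$. The matrix has size $m\times n$, and the input data are rational. We write $\mathcal P(\delta)$ for the program with the same midpoints and all radii multiplied by $\delta$.

## 3 Basis stability

Fix a set $B$ of $m$ column indices, and let $N$ be its complement. If $A_B$ is non-singular, the reduced cost of $j\in N$ is

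$$d_j=c_j-c_B^TA_B^{-1}A_j .$$

Its value in the midpoint scenario is denoted by $d_j^0$.

**Definition 1.** The program $\mathcal P$ is *$B$-stable* if every scenario satisfies

1. (regularity) $A_B$ is non-singular;
2. (feasibility) $A_B^{-1}b\ge0$;
3. (optimality) $d_j\ge0$ for all $j\in N$.

It is *unique non-degenerate $B$-stable* if these inequalities are always strict. It has *spread at most $K$* if $d_j\le Kd_j^0$ for all scenarios and all $j\in N$.

For these three conditions, Hladík [10] first tries the inequality $\rho(|(A_B^c)^{-1}|A_B^\Delta)<1$, the Hansen–Bliek–Rohn enclosure [16], and the inequality

$$\overline{\boldsymbol A_N^T\boldsymbol y}\le\underline c_N, \tag{1}$$

respectively. Here $\boldsymbol y$ is a box containing the solutions of $\boldsymbol A_B^Ty=\boldsymbol c_B$, and the bars denote upper and lower endpoints. Condition (1) with the smallest such box is due to Koníčková [11]. When the cheap conditions are inconclusive, up to $2^m$ orthants are examined.

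For regularity, the quality of the cheap condition is known [19].

**Theorem 3** (Rump, 1999). *Let $M$ be non-singular of order $k$, and let $\Delta\ge0$. If $\rho(|M^{-1}|\Delta)\ge(3+2\sqrt2)k$, then $[M-\Delta,M+\Delta]$ contains a singular matrix.*

Suppose that the midpoint scenario satisfies conditions 1–3 strictly. Then unique non-degenerate stability is equivalent to regularity of the following matrices: $\boldsymbol A_B$, the matrices obtained by replacing one of its columns by $\boldsymbol b$, and the matrices obtained by bordering it with a non-basic column and the costs. By Theorem 3, the spectral radius condition certifies all of them whenever $\mathcal P(6(m+1))$ is unique non-degenerate $B$-stable.

When all radii are equal, the distance to singularity can be approximated within a constant factor; see [9]. On the negative side, regularity testing and exact bounding of solutions are intractable [15, 18]. Our reduction starts from the same bilinear problem as [15]. What we add is a polynomial gap in the radii within triangular systems.

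We call $\boldsymbol A_B$ *triangular* if all its entries above the diagonal are $[0,0]$. Rows and basic columns may be reordered beforehand.

**Definition 2.** A *test* is an algorithm that takes $\mathcal P$ and $B$ with $\boldsymbol A_B$ triangular, and accepts only $B$-stable programs. It has *loss $\gamma$ at spread $K$* if it accepts whenever $\mathcal P(\gamma)$ is unique non-degenerate $B$-stable with spread at most $K$.

**Theorem 4.**

(i) *There is a polynomial-time test that has loss $O(m^{1/3}\log^{7/6}(mK))$ at spread $K$, simultaneously for all $K\ge2$.*

(ii) *Let $0<\varepsilon<1/3$. Unless P = NP, no polynomial-time test has loss $m^{1/3-\varepsilon}$ at spread $2$.*

Thus, if P ≠ NP, the optimal exponent is $1/3$ throughout the range $2\le K\le2^{m^{o(1)}}$. To see what this range covers, suppose that the entries of $c$ and $A_B^{-1}A_N$ are bounded in absolute value by $U\ge1$ in all scenarios, and that all $d_j^0\ge1/U$. Then the spread is at most $2mU^3$.

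Part (i) is proved in Section 4 and part (ii) in Section 5.

## 4 The method

### 4.1 Regularity

A triangular interval matrix is regular exactly when no diagonal interval contains zero. We assume this from now on.

### 4.2 Feasibility

The first $i$ equations of $A_Bx=b$ determine $x_1,\dots,x_i$. Suppose we have verified that $x_1,\dots,x_{i-1}\ge0$ in every scenario. The solutions of the first $i$ equations with $x_i\le0$ then lie in one orthant, so Theorem 1 describes them by linear inequalities. One linear program decides whether any of them has $x_i<0$. Hence $m$ linear programs decide feasibility exactly.

### 4.3 Optimality

Fix $j\in N$ and consider the triangular interval matrix

$$\boldsymbol G=\begin{pmatrix}1&0&0\\-\boldsymbol A_j&\boldsymbol A_B&0\\-\boldsymbol c_j&\boldsymbol c_B^T&1\end{pmatrix},$$

with rows and columns indexed by $0,\dots,m+1$. The solution of $Gx=e_0$ has $x_0=1$ and $x_{m+1}=d_j$. Let $\omega_j$ be the minimum of $\langle\xi_0,\xi_{m+1}\rangle$ over vectors $\xi_0,\dots,\xi_{m+1}\in\mathbb R^{m+2}$ satisfying

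$$\|\xi_0\|=1,\qquad\Big\|\sum_kG^c_{ik}\xi_k\Big\|\le\sum_kG^\Delta_{ik}\|\xi_k\|,\quad i=1,\dots,m+1. \tag{2}$$

Collinear vectors give the Oettli–Prager inequalities, so $\omega_j\le d_j$ in every scenario. Thus $\omega_j>0$ is a sufficient condition for $d_j>0$. Related relaxations are standard in robust control; see, e.g., [4].

**Lemma 1.** *The value $\omega_j$ can be computed with absolute error $2^{-t}$ in time polynomial in $t$ and the input size.*

*Proof.* Scale the rows so that $G^c_{ii}=1$, and put $\Delta=G^\Delta$. Then $\Delta_{ii}<1$. In terms of the Gram matrix $X\succeq0$ of the $\xi_k$, system (2) reads

$$X_{00}=1,\qquad (G^cX(G^c)^T)_{ii}\le\sum_{k,l}\Delta_{ik}\Delta_{il}\sqrt{X_{kk}X_{ll}} .$$

These constraints are convex and have a semidefinite representation.

Add a small $\tau\in(0,1)$ to $\Delta_{i0}$ for every $i\ge1$. Forward substitution bounds all $\|\xi_i\|$ by a number of polynomial bit length. Now use as the variable the Gram matrix $Z$ of the residuals $\zeta_i=\sum_kG^c_{ik}\xi_k$. Every $Z\succeq0$ with $Z_{00}=1$ and $Z_{ii}\le\tau^2$ for $i\ge1$ is feasible. So the feasible set contains a known ball of radius $\Omega(\tau^2)$ in the hyperplane $Z_{00}=1$, and the ellipsoid method applies [8].

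It remains to bound the effect of $\tau$. Given a solution of the enlarged system, process $i=1,2,\dots$ in turn. Multiply $\zeta_i$ by the largest factor in $[0,1]$ for which the original $i$th inequality holds, and recompute $\xi_i$. The factor $0$ is always admissible, and shortening $\zeta_i$ by $\ell$ reduces the violation by at least $(1-\Delta_{ii})\ell$. Hence the largest change $\delta_i$ among $\xi_0,\dots,\xi_i$ satisfies $\delta_i\le C(\tau+\delta_{i-1})$, where $C\ge1$ has polynomial bit length. The optimum therefore changes by at most $(2C)^{m+1}\tau$, and a $\tau$ of polynomial bit length suffices. $\square$

The quality of the relaxation is given by the next theorem. We have not optimized the constant.

**Theorem 5.** *Let $\boldsymbol A_B$ be triangular, $K\ge2$ and $d_j^0>0$. Let $p$ be the least power of two with $p\ge m+1$, and put*

$$\Lambda=\log(12p^2K),\qquad\gamma=3600\,p^{1/3}\Lambda^{7/6}.$$

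*Suppose that in every scenario of $\mathcal P(\gamma)$ the matrix $A_B$ is non-singular and $0\le d_j\le Kd_j^0$. Then the value $\omega_j$ computed for $\mathcal P$ is at least $d_j^0/2$.*

### 4.4 A cube-root inequality

The exponent $1/3$ comes from a fact about concave functions. Its proof measures area both under a function and under its conjugate. The same pairing of primal and dual volumes is used in polytope approximation [1].

**Lemma 2.** *Let $\varphi_0\le\varphi_1\le\dots\le\varphi_k$ be concave functions from $[0,\infty)$ to $[0,1]$. Suppose that $\varphi_t(x_t)-\varphi_{t-1}(x_t)\ge h_t\ge0$, where $x_t\in[1,2]$. Then $\sum_th_t^{3/2}\le12$.*

*Proof.* Put $\varphi^*(\theta)=\sup_{x\ge0}(\varphi(x)-\theta x)$ and

$$\Psi(\varphi)=\int_1^3\varphi(x)\,dx+\int_0^1\varphi^*(\theta)\,d\theta .$$

Both integrands are monotone in $\varphi$, and $0\le\Psi\le3$. It suffices to show that step $t$ increases $\Psi$ by at least $h_t^{3/2}/4$.

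Write $\varphi=\varphi_{t-1}$, $x=x_t$ and $\ell=\sqrt{h_t}$. We may assume $0<\ell\le1$. Let $\theta_0$ and $\theta_1$ be slopes of supporting lines of $\varphi$ at $x$ and $x+\ell$. Then $0\le\theta_1\le\theta_0\le1$.

Suppose first that $\theta_0-\theta_1\le\ell$. We have $\varphi_t(x)\ge\varphi(x)+\ell^2$ and $\varphi_t(x+\ell)\ge\varphi(x)+\theta_1\ell$. For $0\le\tau\le\ell$, concavity gives

$$\varphi_t(x+\tau)\ge\varphi(x)+\ell^2-\ell\tau+\theta_1\tau,\qquad\varphi(x+\tau)\le\varphi(x)+\theta_0\tau .$$

The difference is at least $\ell^2-2\ell\tau$, whose integral over $[0,\ell/2]$ is $\ell^3/4$.

Suppose now that $\theta_0-\theta_1>\ell$. Let $\theta=\theta_0-\tau$ with $0\le\tau\le\ell$. The supremum defining $\varphi^*(\theta)$ is attained in $[x,x+\ell]$, so

$$\varphi^*(\theta)\le\varphi(x)-\theta x+\ell\tau,\qquad\varphi_t^*(\theta)\ge\varphi(x)-\theta x+\ell^2 .$$

The integral of the difference over $0\le\tau\le\ell$ is at least $\ell^3/2$. $\square$

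Part (a) of the next lemma is a form of the standard level-1 inequality [13]. Part (b) is the key estimate. Its closest relative known to us is the threshold $1/3$ of Braverman, Garg and Zamir [3] for detecting the bias of a coin by a read-once branching program. Here the matrices have arbitrary signs and dimension, and only the final output is assumed to be bounded.

**Lemma 3.** *Let $w$ be a row vector, $z$ a column vector, $g_0$ a number, and*

$$g(s)=g_0+w(I+s_kX_k)\cdots(I+s_1X_1)z .$$

*Suppose that $0\le g\le1$ on $[-1,1]^k$ and that $\mu=g(0)>0$. Put $a_t=wX_tz$. Then:*

(a) $\sum_t|a_t|\le\mu\sqrt{2k\ln(1/\mu)}$;

(b) *if every $X_t$ has rank at most one, then $\sum_t|a_t|\le13\,\mu\,k^{1/3}\log^{2/3}(2k/\mu)$.*

*Proof.* (a) Let $s$ be uniform on $\{\pm1\}^k$, and put $S=\sum_t\operatorname{sgn}(a_t)s_t$. Since $g$ is multilinear, $\mathrm Eg=\mu$ and $\mathrm E(gS)=\sum_t|a_t|$. For $\tau>0$, Jensen's inequality with the density $g/\mu$ gives

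$$\exp\big(\tau\,\mathrm E(gS)/\mu\big)\le\mathrm E(ge^{\tau S})/\mu\le e^{k\tau^2/2}/\mu .$$

Take logarithms and optimize over $\tau$.

(b) Write $X_t=u_tv_t$, with $u_t$ a column and $v_t$ a row. Let $Z_t$ be the finite set of vectors $(I+s_tX_t)\cdots(I+s_1X_1)z$ with $s\in\{-1,0,1\}^t$. These sets increase with $t$, and $\Gamma(y)=g_0+wy$ lies in $[0,1]$ on each of them.

A *pair at time $t$* consists of a random vector $Y\in Z_t$ with $\mathrm EY=z$, together with an event $\mathcal E$. For $x\in[0,1]$ put

$$\varphi_t(x)=\frac1\mu\max\big\{\mathrm E\big(\Gamma(Y)1_{\mathcal E}\big);\ (Y,\mathcal E)\text{ is a pair at time }t,\ \Pr(\mathcal E)=x\big\}.$$

The joint distributions of $(Y,1_{\mathcal E})$ form a polytope, on which both quantities in braces are linear. Hence $\varphi_t$ is concave and piecewise linear, and $\varphi_{t-1}\le\varphi_t$. Since $\mathrm E\Gamma(Y)=\mu$, we also have

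$$0\le\varphi_t(x)\le\min(1,x/\mu),\qquad\varphi_t(1)=1 .$$

Extend $\varphi_t$ by the value $1$ for $x>1$. It remains concave.

Choose optimal pairs at time $t-1$ for $x=0$, for $x=1$ and for all breakpoints of $\varphi_{t-1}$. Interpolating their distributions linearly gives a continuous family of optimal pairs. Along this family, $\mathrm E(v_tY1_{\mathcal E})$ passes from $0$ to $v_tz$. So at some $x_t\in[0,1]$ there is an optimal pair with

$$\mathrm E(v_tY1_{\mathcal E})=\mathrm E\big(v_tY(1-1_{\mathcal E})\big)=v_tz/2 .$$

Put $Y'=Y+\operatorname{sgn}(a_t)X_tY$ on $\mathcal E$, and $Y'=Y-\operatorname{sgn}(a_t)X_tY$ off $\mathcal E$. The two changes cancel in expectation, so $(Y',\mathcal E)$ is a pair at time $t$. It shows that

$$\varphi_t(x_t)-\varphi_{t-1}(x_t)\ge h_t:=|a_t|/(2\mu).$$

A step with $x_t\le\mu/k$ has $h_t\le1/k$. The other points $x_t$ lie in at most $L=\log(2k/\mu)$ ranges of the form $[2^{-i},2^{1-i}]$. Apply Lemma 2 to the steps in each range, after rescaling $x$. This bounds the sum of $h_t^{3/2}$ over all these steps by $12L$. By Hölder's inequality,

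$$\sum_t|a_t|\le2\mu\big(1+k^{1/3}(12L)^{2/3}\big)\le13\,\mu\,k^{1/3}L^{2/3}.\qquad\square$$

### 4.5 Proof of Theorem 5

We expand a solution of (2) as a sum over increasing chains of row indices. Chains with one element are bounded by Lemma 3(b). Longer chains are split at a dyadic boundary and bounded by induction and Lemma 3(a). The induction closes because $2/3>1/2$. A similar dyadic grouping is used for Fourier coefficients of decision trees in [20].

**Step 1: residual coordinates.** Scale the rows so that $G^c_{ii}=1$, and put $\Delta=G^\Delta$. Regularity in $\mathcal P(\gamma)$ gives $\gamma\Delta_{ii}<1$.

Use the coordinates $z=G^cx$. The numbers $x_0,\dots,x_{i-1}$ and $x_i-z_i$ are linear forms in $z_0,\dots,z_{i-1}$. For $i\ge1$ we may therefore write

$$R_i(z):=\frac\gamma2\Big(\sum_{k<i}\Delta_{ik}|x_k|+\Delta_{ii}|x_i-z_i|\Big)=\sum_{h\in H_i}|\lambda_hz| .$$

Here the index sets $H_i$ are disjoint, and for $h\in H_i$ the row vector $\lambda_h$ is supported on the coordinates $0,\dots,i-1$. Add dummy coordinates up to $p$, with $H_i=\emptyset$. Let $f$ be the row vector with $fz=x_{m+1}$. Then $f_0=d_j^0$.

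Suppose that $z_0=1$ and $|z_i|\le R_i(z)$ for all $i\ge1$. Then $|z_i|\le\frac\gamma2(\Delta|x|)_i+\frac12|z_i|$ for $1\le i\le m+1$. By Theorem 1, $x$ solves $Gx=e_0$ for some scenario of $\mathcal P(\gamma)$. Consequently

$$0\le fz\le Kf_0 . \tag{3}$$

Now let $\xi$ satisfy (2). Put $\zeta_i=\sum_kG^c_{ik}\xi_k$, and $\zeta_i=0$ for dummy coordinates. Write $\lambda_h\zeta=\sum_k\lambda_{hk}\zeta_k$. From $\|\xi_i\|\le\|\xi_i-\zeta_i\|+\|\zeta_i\|$ and $\Delta_{ii}\le1/2$ we obtain

$$\|\zeta_i\|\le t_i:=r\sum_{h\in H_i}\|\lambda_h\zeta\|,\qquad r=4/\gamma,\quad i\ge1 . \tag{4}$$

**Step 2: comparison with real scenarios.** For a vector $\alpha=(\alpha_h)$ with entries in $[-1,1]$, put $v_i(\alpha)=\sum_{h\in H_i}\alpha_h\lambda_h$. A *segment* is a set $J\subseteq\{1,\dots,p\}$ of consecutive indices. Define

$$T_J(\alpha)=\prod_{i\in J}\big(I+e_iv_i(\alpha)\big),\qquad M_J(w,z)=\max_\alpha|wT_J(\alpha)z| ,$$

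where larger indices stand on the left in the product. For a matrix $X$, let $[X]_J$ be the least $\kappa$ such that

$$|wz|+|wXz|\le\kappa\,M_J(w,z)\quad\text{for all }w,z ,$$

and put $[X]_J=\infty$ if there is no such $\kappa$. The function $[\,\cdot\,]_J$ is convex and even, and $[0]_J\le1$.

Let $J$ be divided into consecutive segments $J_1,\dots,J_q$, and let $[X_l]_{J_l}\le\kappa_l$. Apply the definition to one factor at a time. Since the sets $H_i$ are disjoint, this gives

$$|w(I+s_qX_q)\cdots(I+s_1X_1)z|\le\kappa_1\cdots\kappa_q\,M_J(w,z),\qquad s\in[-1,1]^q . \tag{5}$$

For $q=2$, each of the matrices $I\pm X_2X_1$ is the average of two products of this form. Hence

$$[X_2X_1]_J\le\kappa_1\kappa_2 . \tag{6}$$

Put $\eta=1/(2pK)$. We claim that

$$\Big[\frac{X_1+\dots+X_q}{\sqrt{2q\Lambda}}\Big]_J\le(1+\eta)\,\kappa_1\cdots\kappa_q , \tag{7}$$

and that, for all $\beta_i\in[-1,1]$,

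$$\Big[\frac{\sum_{i\in J}\beta_ie_iv_i(\alpha)}{13|J|^{1/3}\Lambda^{2/3}}\Big]_J\le1+\eta . \tag{8}$$

To prove (7), fix $w,z$ and choose the sign of $w$ so that $wz\le0$. Write (5) as $|F(s)|\le M$. If $M=0$, all coefficients of $F$ vanish and there is nothing to prove. Otherwise put

$$g=\frac{(1+\eta)M+F}{(2+\eta)M}.$$

This function takes values in $[0,1]$, and $\mu=g(0)\ge\eta/3$. Thus $\log(2p/\mu)\le\Lambda$. Lemma 3(a) gives

$$\sum_l|wX_lz|\le\sqrt{2q\Lambda}\,\big((1+\eta)M-|wz|\big),$$

which implies (7). For (8), use the same argument with the rank-one matrices $\beta_ie_iv_i(\alpha)$, the bound $M=M_J(w,z)$, and Lemma 3(b).

**Step 3: expansion into chains.** By (4), we can write $\zeta_i=t_i\chi_i$ with $\|\chi_i\|\le1$, where $t_0=1$ and $\chi_0=\xi_0$. Choose unit vectors $\psi_h$ with $\|\lambda_h\zeta\|=\langle\psi_h,\lambda_h\zeta\rangle$. Then, for $i\ge1$,

$$t_i=r\sum_{k<i}Q_{ik}t_k,\qquad Q_{ik}=\sum_{h\in H_i}\lambda_{hk}\langle\psi_h,\chi_k\rangle . \tag{9}$$

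For vectors $\alpha,\beta$ with entries in $[-1,1]$, define

$$X_J(\alpha,\beta)=\sum_{q\ge1}\ \sum_{\substack{i_1<\dots<i_q\\ i_1,\dots,i_q\in J}}r^q\,\beta_{i_q}\,Q_{i_qi_{q-1}}\cdots Q_{i_2i_1}\;e_{i_q}v_{i_1}(\alpha).$$

Take $\alpha^0_h=\langle\psi_h,\chi_0\rangle$ and $\beta^0_i=\langle\chi_0,\chi_i\rangle$, and put $X^0=X_{\{1,\dots,p\}}(\alpha^0,\beta^0)$. Since $v_i(\alpha^0)e_0=Q_{i0}$, repeated substitution in (9) gives

$$\langle\xi_0,\xi_{m+1}\rangle=f_0+\sum_{i\ge1}f_i\beta_i^0t_i=f_0+fX^0e_0 . \tag{10}$$

Theorem 2 provides random sign vectors $\alpha',\beta'$ such that $Q_{ik}=2\,\mathrm E\big(\beta'_k\,v_i(\alpha')e_k\big)$. Consider a segment with left half $J'$ and right half $J''$. Apply this identity to the one link of a chain that passes from $J'$ to $J''$. The chains in the segment that meet both halves then have total contribution

$$2\,\mathrm E\,X_{J''}(\alpha',\beta)\,X_{J'}(\alpha,\beta') . \tag{11}$$

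**Step 4: induction.** A segment is *dyadic* if it arises from $\{1,\dots,p\}$ by repeated halving. For a dyadic segment $J$ of length $k$, put

$$\mathcal S_J=\{X;\ [X]_J\le(1+\eta)^{2k-1}\}.$$

This set is convex and symmetric, and it contains $0$. Let $\sigma=26r\Lambda^{2/3}$. The choice of $\gamma$ gives

$$\sigma p^{1/3}\le\frac1{34\sqrt\Lambda}. \tag{12}$$

We show by induction on $k$ that

$$X_J(\alpha,\beta)\in\sigma k^{1/3}\mathcal S_J\quad\text{for all }\alpha,\beta . \tag{13}$$

By (8), the chains with one element contribute an element of $\frac12\sigma k^{1/3}\mathcal S_J$. This settles $k=1$.

Every longer chain lies in a smallest dyadic segment and meets both of its halves. Fix $l$ with $0\le l<\log k$, and consider the $2^l$ dyadic subsegments of $J$ of length $k/2^l$. For each of them, the induction hypothesis and (6) apply to the product in (11). They show that it equals $\sigma^2(k/2^{l+1})^{2/3}Y$, where

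$$[Y]_{J'\cup J''}\le(1+\eta)^{2k/2^l-2}.$$

For fixed $\alpha',\beta'$, add these $2^l$ products using (7). The resulting exponent of $1+\eta$ is $2k-2^{l+1}+1\le2k-1$. Now take the expectation, which is a finite convex combination, and sum over $l$. All the longer chains together contribute an element of $\theta\mathcal S_J$, where

$$\theta=2\sum_{l\ge0}\sqrt{2^{l+1}\Lambda}\;\sigma^2\Big(\frac k{2^{l+1}}\Big)^{2/3}\le17\sqrt\Lambda\,\sigma^2k^{2/3}\le\tfrac12\sigma k^{1/3}.$$

The last inequality follows from (12). This proves (13).

**Step 5: conclusion.** Let $J=\{1,\dots,p\}$ and $w=f-\frac12Kf_0e_0^T$. Every vector $z=T_J(\alpha)e_0$ has $z_0=1$ and $z_i=v_i(\alpha)z$ for $i\ge1$, so (3) applies to it. Hence $M_J(w,e_0)\le Kf_0/2$.

Also $|we_0|=Kf_0/2-f_0$, and $wX^0e_0=fX^0e_0$ because row $0$ of $X^0$ is zero. By (13),

$$\frac{|fX^0e_0|}{\sigma p^{1/3}}\le f_0+\big((1+\eta)^{2p}-1\big)\frac{Kf_0}2\le f_0+\big(e^{1/K}-1\big)\frac{Kf_0}2\le2f_0 .$$

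By (12), $|fX^0e_0|\le f_0/2$. Equation (10) now gives $\langle\xi_0,\xi_{m+1}\rangle\ge d_j^0/2$. $\square$

### 4.6 Summary

**Algorithm 1** (test for a triangular basis)

1. Reject if a diagonal entry of $\boldsymbol A_B$ contains zero.
2. Reject if the linear programs of Section 4.2 find a negative basic variable.
3. For each $j\in N$, reject if $d_j^0\le0$. Otherwise compute $\omega_j$ with error at most $d_j^0/8$, and reject if the result is less than $d_j^0/4$.
4. Accept.

Rejection in step 3 leaves stability undecided. The algorithm runs in polynomial time by Lemma 1, and it does not need to know $K$. If it accepts, then $d_j\ge\omega_j\ge d_j^0/8>0$ in all scenarios, so $\mathcal P$ is $B$-stable.

Conversely, suppose that $\mathcal P(\gamma)$ is unique non-degenerate $B$-stable with spread at most $K$, where $\gamma$ is as in Theorem 5. Then steps 1 and 2 pass, and every value computed in step 3 is at least $3d_j^0/8$. This proves Theorem 4(i).

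Theorem 5 also yields a necessary condition for optimality of a regular triangular basis. Let $d_j^0>0$, and take any $K\ge2$ with $d_j\le Kd_j^0$ throughout $\mathcal P$. Interval forward substitution supplies such a $K$. If the value $\omega_j$ for $\mathcal P(1/\gamma)$ is below $d_j^0/2$, then $\mathcal P$ is not $B$-stable.

## 5 The lower bound

**Theorem 6.** *Fix $0<\varepsilon<1/3$. It is NP-hard to distinguish between the following cases:*

(a) *$\mathcal P$ is not $B$-stable;*

(b) *$\mathcal P(m^{1/3-\varepsilon})$ is unique non-degenerate $B$-stable with spread at most $2$.*

*This holds even if $n=m+1$, the matrix $\boldsymbol A_B$ is triangular with unit diagonal and at most one uncertain entry per row, and all other data are real. Moreover, $\rho(|(A_B^c)^{-1}|A_B^\Delta)=0$, and the Hansen–Bliek–Rohn enclosure of the basic solutions is positive.*

The last sentence says that the cheap conditions of [10] settle regularity and feasibility on these instances.

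*Proof.* We reduce from the NP-complete problem of deciding whether a simple graph on $\nu\ge2$ vertices has a cut with at least $k$ edges, where $1\le k\le\nu^2$ [6]. Let $L$ be the Laplacian of the graph, and let $k^*$ be the size of a maximum cut. Since $L$ is positive semidefinite,

$$\max_{y,y'\in[-1,1]^\nu}|y^TLy'|=\max_{y\in\{\pm1\}^\nu}y^TLy=4k^* . \tag{14}$$

*An amplifier.* We build a triangular system that multiplies its input by an uncertain gain. The gain can be almost $\pm1$ in $\mathcal P$, but it stays in $[-1,1]$ when the radii are multiplied by $R$. The system describes the usual random walk for detecting a biased coin.

Let $R\ge2$ be an integer, and put $W=4R\lceil\log(16k)\rceil$ and $T=2RW$. The unknowns are $u_{t,l}$ for $0\le t\le T$, $|l|\le W$, and $v_{t,l}$ for $0\le t<T$, $|l|<W$. We set $u_{0,0}$ equal to the input, and $u_{0,l}=0$ for $l\ne0$. The other equations are

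$$v_{t,l}=a_{t,l}\,u_{t,l},\qquad a_{t,l}\in\Big[\frac12-\frac1{2R},\ \frac12+\frac1{2R}\Big],$$

$$u_{t+1,l}=1_{|l-1|<W}\;v_{t,l-1}+1_{|l+1|<W}\,(u_{t,l+1}-v_{t,l+1})+1_{|l|=W}\;u_{t,l} .$$

The output is $u_{T,W}-u_{T,-W}$.

After the radii are multiplied by $R$, all $a_{t,l}$ lie in $[0,1]$. Consider a walk that starts at $0$ and is absorbed at $\pm W$. From position $l$ at time $t$ it moves up with probability $a_{t,l}$, and down otherwise. The output equals the input multiplied by the gain

$$\Pr(\text{the walk is at }W\text{ at time }T)-\Pr(\text{the walk is at }-W\text{ at time }T).$$

Thus the gain lies in $[-1,1]$. By symmetry it is $0$ at the midpoint.

Now take all $a_{t,l}=\frac12+\frac1{2R}$, and consider the walk without absorption. By the gambler's ruin formula [5], it ever reaches $-W$ with probability

$$\Big(\frac{R-1}{R+1}\Big)^W\le e^{-2W/R}.$$

Its mean position at time $T$ is $2W$. By Hoeffding's inequality, it is then below $W$ with probability at most $e^{-W^2/(2T)}=e^{-W/(4R)}$. Each of these two probabilities is at most $1/(16k)$. If neither event occurs, the absorbed walk ends at $W$. So the gain $g$ satisfies

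$$g\ge1-\frac1{4k}. \tag{15}$$

Taking all lower endpoints gives the gain $-g$.

*The program.* Take $\nu$ amplifiers with input $1$, and call their outputs $y'_1,\dots,y'_\nu$. Take $\nu$ further amplifiers with inputs $(Ly')_1,\dots,(Ly')_\nu$, and call their gains $y_1,\dots,y_\nu$. The outputs of this second group sum to $y^TLy'$.

Every equation defines one unknown in terms of earlier ones. The whole system therefore has the form $A_Bx=A_{m+1}$, where $B=\{1,\dots,m\}$, the matrix $A_B$ is triangular with unit diagonal, and $A_{m+1}$ is a real vector. Choose $c_B$ so that $c_B^Tx$ is the sum of the outputs of the second group, and put $c_{m+1}=4k-2$. The only reduced cost is

$$d=4k-2-y^TLy',\qquad d^0=4k-2 .$$

*Regularity and feasibility.* Let $b_i=(8\nu+1)^i$ and $S=\operatorname{diag}(b)$. Any strictly lower triangular matrix $F$ with entries at most $\nu$ in absolute value satisfies $\|S^{-1}FS\|_\infty\le1/8$. In every scenario of $\mathcal P(R)$ this applies to $I-A_B$, so

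$$\|S^{-1}A_B^{-1}S-I\|_\infty\le\tfrac17,\qquad\tfrac67b\le A_B^{-1}b\le\tfrac87b .$$

Thus the basis is always feasible and non-degenerate.

The matrix $H=|(A_B^c)^{-1}|A_B^\Delta$ is strictly lower triangular, so $\rho(H)=0$. Also $\|S^{-1}HS\|_\infty\le\frac87\cdot\frac18=\frac17$. Put $x^c=(A_B^c)^{-1}b$. Since $(I-H)^{-1}$ has unit diagonal, the lower endpoint of the Hansen–Bliek–Rohn enclosure [16] is

$$2x^c-(I-H)^{-1}x^c\ge\Big(\frac67-\frac16\cdot\frac87\Big)b>0 .$$

*Optimality.* Suppose that $k^*\ge k$. In $\mathcal P$ we can make both $y$ and $y'$ equal to $g$ times the sign vector of a maximum cut. By (15),

$$y^TLy'\ge4k\Big(1-\frac1{4k}\Big)^2>4k-2 .$$

Hence $d<0$, and case (a) holds.

Suppose that $k^*\le k-1$. By (14), every scenario of $\mathcal P(R)$ has $2\le d\le8k-6<2d^0$. So $\mathcal P(R)$ is unique non-degenerate $B$-stable with spread at most $2$.

*Size.* We have $m=O(\nu TW)$, so $m\le C\nu^3R^3$ for an absolute constant $C\ge1$. Take $R=\nu^q$, where the integer $q$ depends only on $\varepsilon$ and is large enough that $R^{3\varepsilon}\ge C^{1/3}\nu$. Then

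$$m^{1/3-\varepsilon}\le C^{1/3}\nu R^{1-3\varepsilon}\le R .$$

Therefore $k^*\le k-1$ implies case (b). The construction takes polynomial time. $\square$

A test with loss $m^{1/3-\varepsilon}$ at spread $2$ rejects in case (a) and accepts in case (b). This proves Theorem 4(ii). In case (b), $\mathcal P$ itself is unique non-degenerate $B$-stable, so we also obtain the hardness result left open in [10].

**Corollary 1.** *Checking non-degenerate $B$-stability, with or without uniqueness, is co-NP-hard, even for triangular bases with one non-basic column.*

## 6 Examples

**Example 1.** Condition (1) has no finite loss, even for $m=2$. Let $B=\{1,2\}$ and

$$A=\begin{pmatrix}1&0&1\\1&1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\2\end{pmatrix},\qquad\boldsymbol c=(0,\ [-1,1],\ 1)^T .$$

For every $\delta$, every scenario of $\mathcal P(\delta)$ has $x_B=(1,1)^T$ and $d_3=1$. However, the smallest box containing the dual solutions of $\mathcal P$ is $[-1,1]^2$, so (1) reads $2\le1$ and fails. System (2) forces $\xi_1=\xi_3=\xi_0$ and $\xi_2=0$, which gives the exact value $\omega_3=1$. $\square$

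**Example 2.** The dependence on $K$ cannot be removed from the guarantee for Algorithm 1. Let $m\ge5$ and $\theta=\pi/(m-1)$. Let $\boldsymbol A_B$ be bidiagonal, with ones on the diagonal and $-[1-\theta,1+\theta]$ below it. Take $b=(1,\dots,1)^T$, $A_{m+1}=e_1$, $c_B=-e_m$ and $c_{m+1}=0$.

In $\mathcal P(\gamma)$ the reduced cost is a product of $m-1$ numbers from $[1-\gamma\theta,1+\gamma\theta]$. For $\gamma<(m-1)/\pi$, this program is unique non-degenerate $B$-stable with spread at most $2^{m-1}$.

In (2), take $\xi_1=\xi_0$. For $1\le i<m$, obtain $\xi_{i+1}$ by rotating $\xi_i$ through the angle $\theta$ in a fixed plane. Then $\|\xi_{i+1}-\xi_i\|\le\theta$ and $\xi_{m+1}=\xi_m=-\xi_0$. Hence $\omega_{m+1}\le-1$, and the algorithm rejects. $\square$

## 7 Conclusion

Unless P = NP, no polynomial-time sufficient condition for basis stability comes within a factor $m^{1/3-\varepsilon}$ in the radii. This remains true when regularity and feasibility are immediate. For triangular bases with spread $2^{m^{o(1)}}$, the vector form of the Oettli–Prager inequalities attains the exponent $1/3$.

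Two questions remain. We do not know whether another polynomial-time test attains this exponent for triangular bases of unrestricted spread. We also do not know whether triangularity can be weakened to the condition $\rho(|(A_B^c)^{-1}|A_B^\Delta)<1$ for the enlarged program. The lower bound applies in both settings.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *Proc. SODA*, pages 29–42, 2012.

[2] H. Beeck. Linear programming with inexact data. Technical report TUM-ISU-7830, Technical University of Munich, 1978.

[3] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proc. FOCS*, 2021. ECCC report TR21-083.

[4] G. Calafiore and L. El Ghaoui. Ellipsoidal bounds for uncertain linear equations and dynamical systems. *Automatica*, 40(5):773–787, 2004.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

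[6] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1(3):237–267, 1976.

[7] A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8:1–79, 1953.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] D. Hartman and M. Hladík. Regularity radius: Properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.

[10] M. Hladík. How to determine basis stability in interval linear programming. KAM-DIMATIA Series 973, 2010. Journal version: *Optim. Lett.*, 8(1):375–389, 2014.

[11] J. Koníčková. Sufficient condition of basis stability of an interval linear programming problem. *Z. Angew. Math. Mech.*, 81(Suppl. 3):677–678, 2001.

[12] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31(1):16–30, 1979.

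[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[15] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Syst.*, 6(1):1–9, 1993.

[16] J. Rohn. Cheap and tight bounds: The recent result by E. Hansen can be made more efficient. *Interval Comput.*, 1993(4):13–21, 1993.

[17] J. Rohn. Stability of the optimal basis of a linear program under uncertainty. *Oper. Res. Lett.*, 13(1):9–12, 1993.

[18] J. Rohn and V. Kreinovich. Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 16(2):415–420, 1995.

[19] S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Rev.*, 41(1):102–112, 1999.

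[20] A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. In *Proc. STOC*, pages 1289–1302, 2021.
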